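# Anchor points and Moreau-Rockafellar formulae for composed convex functions

Claude

*Autonomous unpublished manuscript*

Boţ, Grad and Wanka proved two Moreau-Rockafellar formulae for the conjugate of a composed convex function $f+g\circ h$ in separated locally convex spaces, assuming $f$ and $g$ lower semicontinuous and $h$ star $C$-lower semicontinuous. We replace these three assumptions by a weaker condition on the segments issuing from one feasible point. We then characterize the functions $h$ for which the formula separating $f$ from $h$ holds for all lower semicontinuous $f$ and $g$ giving a feasible problem. For each of the two formulae we also find all the cones $C$ for which $C$-epi-closedness of $h$ always suffices. In particular, we prove the conjecture of these authors on closedness-type regularity conditions and determine the ordered spaces in which the conjectured examples exist.

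**Keywords:** conjugate functions, Moreau-Rockafellar formula, composed convex functions, lower semicontinuity, stable strong duality

**AMS Subject Classification:** 90C25; 49N15; 46N10

## 1. Introduction

This paper is about the topological assumptions behind the conjugate calculus for $f+g\circ h$, where $f$ is convex, $g$ is convex and $C$-increasing, and $h$ is $C$-convex. Boţ, Grad and Wanka [2] wrote $(f+g\circ h)^*$ in two ways as the lower semicontinuous hull of an infimum, once with $f$ and $h$ coupled and once with them separated. They deduced that stable strong duality is equivalent to the closedness of certain sets. In their framework $f$, $g$ and all the scalarizations of $h$ by elements of the dual cone are lower semicontinuous. This forces the domain of $h$ to be closed and excludes, for instance, the inversion of positive definite matrices.

Our first aim is to weaken these hypotheses. We attach to a convex function a subset of its domain, the set of its *anchors*, and prove both formulae and both duality statements when the feasibility condition holds with anchors in place of domains (Theorem 3.2). For the separated formula none of the three sets of anchors can be enlarged. The same is true for the coupled formula, provided that one may append a linear component to $h$ (Theorem 4.2). This leads to a necessary and sufficient replacement for star $C$-lower semicontinuity in the separated formula and in its duality statement (Theorem 4.3).

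Our second aim is to settle the problem with which [2] ends. Let $f$ and $g$ be lower semicontinuous and $h$ only $C$-epi-closed. We show that the coupled formula holds for all such feasible data if and only if $C$ is a half-space or a linear subspace of finite codimension. For the separated formula only the subspaces remain (Theorem 6.4). For every other cone there are data which fulfill the closedness condition while stable strong duality fails, and this proves the conjecture of [2]. When the dual cone is finite dimensional we also characterize the outer functions $g$ for which $C$-epi-closedness suffices (Theorem 6.2).

The closest later results known to us are due to Burke, Hoheisel and Nguyen [4] and to Vielma [13]. They concern Euclidean spaces and require lower semicontinuous scalarizations, a lower semicontinuous perturbation function, or a relative interior condition. We compare them with ours in Sections 3 and 5.

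## 2. Preliminaries

All spaces are real separated locally convex spaces, and their duals carry the weak* topologies. Let $C\subseteq Y$ be a nonempty closed convex cone, not necessarily pointed, with dual cone $C^*$. We write $z\le_C y$ for $y-z\in C$ and adjoin a greatest element to obtain $Y^\bullet=Y\cup\{\infty_Y\}$.

The indicator and the support function of a set $U$ are $\delta_U$ and $\sigma_U$. For a finite dimensional convex set, $\operatorname{ri}(U)$ is its relative interior. We put
$$[a,x)=\{(1-t)a+tx:0\le t<1\},$$
so that $[a,a)=\{a\}$. For $\varphi:X\to\overline{\mathbb R}$, the symbols $\operatorname{dom}\varphi$, $\operatorname{epi}\varphi$, $\varphi^*$ and $\partial\varphi$ have their usual meaning, and $\Box$ is the infimal convolution. The hull $\operatorname{cl}\varphi$ is the function with epigraph $\operatorname{cl}(\operatorname{epi}\varphi)$. If $\varphi$ is convex and $\operatorname{cl}\varphi$ is finite at some point, then $\operatorname{cl}\varphi$ is proper and equals $\varphi^{**}$ (cf. [14]).

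A function $g:Y\to\overline{\mathbb R}$ is *$C$-increasing* if $z\le_C y$ implies $g(z)\le g(y)$. We always extend it by $g(\infty_Y)=+\infty$. If it is proper, then $\operatorname{dom}g^*\subseteq C^*$.

For $h:X\to Y^\bullet$ let $\operatorname{dom}h=h^{-1}(Y)$. For $\lambda\in C^*$, the function $\lambda h$ equals $\langle\lambda,h(\cdot)\rangle$ on $\operatorname{dom}h$ and $+\infty$ elsewhere. In particular $0h=\delta_{\operatorname{dom}h}$. The function $h$ is called

- *proper*, if $\operatorname{dom}h\ne\emptyset$;
- *$C$-convex*, if $\operatorname{epi}_C h=\{(x,y)\in\operatorname{dom}h\times Y:h(x)\le_C y\}$ is convex;
- *$C$-epi-closed*, if $\operatorname{epi}_C h$ is closed in $X\times Y$;
- *star $C$-lower semicontinuous*, if $\lambda h$ is lower semicontinuous for every $\lambda\in C^*$.

**Definition 2.1:** Let $\varphi:X\to\overline{\mathbb R}$ be proper and convex. A point $a\in\operatorname{dom}\varphi$ is an *anchor* of $\varphi$ if
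$$\varphi=\operatorname{cl}\varphi\ \text{ on }[a,x)\qquad\forall x\in\operatorname{dom}(\operatorname{cl}\varphi).$$
The set of anchors is denoted by $\operatorname{anc}\varphi$. For a proper $C$-convex function $h$ we put $\operatorname{anc}h=\bigcap_{\lambda\in C^*}\operatorname{anc}(\lambda h)$.

If $\varphi$ has an anchor, then $\operatorname{cl}\varphi$ is finite there, hence proper. Anchors can be recognized without knowing the hull beforehand.

**Lemma 2.2:** *Let $\psi\le\varphi$ be proper convex functions, with $\psi$ lower semicontinuous, and let $a\in\operatorname{dom}\varphi$. If $\varphi=\psi$ on $[a,x)$ for every $x\in\operatorname{dom}\psi$, then $\operatorname{cl}\varphi=\psi$ and $a\in\operatorname{anc}\varphi$.*

**Proof:** Clearly $\psi\le\operatorname{cl}\varphi$. For $x\in\operatorname{dom}\psi$, convexity gives
$$(\operatorname{cl}\varphi)(x)\le\liminf_{t\uparrow1}\varphi((1-t)a+tx)=\liminf_{t\uparrow1}\psi((1-t)a+tx)\le\psi(x).\qquad\square$$

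**Proposition 2.3:** *Let $\varphi$ and $\varphi_j$ be proper convex functions.*

*(a) If $\varphi$ is lower semicontinuous, then $\operatorname{anc}\varphi=\operatorname{dom}\varphi$.*

*(b) If the restriction of $\varphi$ to the closed affine hull of $\operatorname{dom}\varphi$ is finite and continuous at $a$, then $a\in\operatorname{anc}\varphi$. In finite dimensions, therefore, $\operatorname{ri}(\operatorname{dom}\varphi)\subseteq\operatorname{anc}\varphi$.*

*(c) If $a\in\operatorname{anc}\varphi_1\cap\operatorname{anc}\varphi_2$, then $a\in\operatorname{anc}(\varphi_1+\varphi_2)$ and $\operatorname{cl}(\varphi_1+\varphi_2)=\operatorname{cl}\varphi_1+\operatorname{cl}\varphi_2$.*

*(d) If $A$ is linear and continuous and $Aa\in\operatorname{anc}\varphi$, then $a\in\operatorname{anc}(\varphi\circ A)$ and $\operatorname{cl}(\varphi\circ A)=(\operatorname{cl}\varphi)\circ A$.*

*(e) If $a$ is an anchor of each member of a nonempty family $(\varphi_j)$ and $\sup_j\varphi_j(a)<+\infty$, then $a\in\operatorname{anc}(\sup_j\varphi_j)$ and $\operatorname{cl}(\sup_j\varphi_j)=\sup_j\operatorname{cl}\varphi_j$.*

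**Proof:** Assertion (a) is obvious. In (b), let $U$ be the interior of $\operatorname{dom}\varphi$ in its closed affine hull. Then $a\in U$ and the restriction of $\varphi$ is continuous on $U$, so $\varphi=\operatorname{cl}\varphi$ on $U$. By the line segment principle, $[a,x)\subseteq U$ for every $x\in\operatorname{cl}(\operatorname{dom}\varphi)$. For (c), (d) and (e), apply Lemma 2.2 with $\psi$ equal to the right-hand side of the asserted equality. □

We use the following result ([2, Theorem 2.2], attributed there to [11]; see also [3]). If $\Phi:X\times Z\to\overline{\mathbb R}$ is proper, convex and lower semicontinuous and $\Phi(\cdot,0)$ is proper, then
$$(\Phi(\cdot,0))^*=\operatorname{cl}\Big(\inf_{z^*\in Z^*}\Phi^*(\cdot,z^*)\Big).\tag{1}$$

**Theorem 2.4:** *Formula (1) holds for every proper convex function $\Phi$ which has an anchor of the form $(x_0,0)$.*

**Proof:** Proposition 2.3(d) yields $\operatorname{cl}(\Phi(\cdot,0))=(\operatorname{cl}\Phi)(\cdot,0)$. Now apply (1) to $\operatorname{cl}\Phi$ and recall that a function and its hull have the same conjugate. □

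*Remark 1:* Computing hulls along segments that start in the relative interior is classical [12, Theorems 6.1, 7.5 and 9.3], and Definition 2.1 isolates what this argument uses. Equalities of the type in (c)–(e) were taken as hypotheses replacing lower semicontinuity by Hantoute, López and Zălinescu [9] and by Correa, Hantoute and López [6]. Those hypotheses, like the epigraph conditions in [7], involve all the data jointly. Anchors are determined for each function separately.

## 3. Moreau-Rockafellar results under anchor conditions

By a *triple* $(f,g,h)$ we mean a proper convex function $f:X\to\overline{\mathbb R}$, a proper convex $C$-increasing function $g:Y\to\overline{\mathbb R}$ and a proper $C$-convex function $h:X\to Y^\bullet$ such that
$$F=f+g\circ h$$
is proper. The points of $\operatorname{dom}F$ are called *feasible*. No semicontinuity is assumed. Define
$$\begin{aligned}
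\eta_1(x^*)&=\inf_{\lambda\in C^*}\{g^*(\lambda)+(f+\lambda h)^*(x^*)\},\\
\eta_2(x^*)&=\inf_{\lambda\in C^*,\,z^*\in X^*}\{g^*(\lambda)+f^*(z^*)+(\lambda h)^*(x^*-z^*)\},
\end{aligned}$$
and
$$\begin{aligned}
\mathcal R_1&=\bigcup_{\lambda\in\operatorname{dom}g^*}\big((0,g^*(\lambda))+\operatorname{epi}(f+\lambda h)^*\big),\\
\mathcal R_2&=\operatorname{epi}f^*+\bigcup_{\lambda\in\operatorname{dom}g^*}\big((0,g^*(\lambda))+\operatorname{epi}(\lambda h)^*\big).
\end{aligned}$$
The index $i=1$ refers to the coupled case and $i=2$ to the separated one. We consider the Moreau-Rockafellar formula, the stable strong duality statement and the regularity condition:

$(MR_i)\qquad F^*=\operatorname{cl}\eta_i$;

$(SD_i)\qquad F^*=\eta_i$, and the infimum defining $\eta_i(x^*)$ is attained for every $x^*\in X^*$;

$(RC_i)\qquad \mathcal R_i$ is closed.

A pair $(x^*,r)$ lies in $\mathcal R_i$ exactly when one of the terms in the infimum defining $\eta_i(x^*)$ is at most $r$. Hence $\mathcal R_i\subseteq\operatorname{epi}\eta_i\subseteq\operatorname{cl}\mathcal R_i$. Thus $(MR_i)$ means $\operatorname{epi}F^*=\operatorname{cl}\mathcal R_i$, while $(SD_i)$ means $\operatorname{epi}F^*=\mathcal R_i$. For every triple it follows that
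$$(SD_i)\iff (MR_i)\text{ and }(RC_i).\tag{2}$$
Young's inequality gives $F^*\le\eta_1\le\eta_2$, so $(MR_2)$ implies $(MR_1)$. When $f=0$ one has $\eta_1=\eta_2$ and $\mathcal R_1=\mathcal R_2$.

Our hypotheses are the following.

$(A_1)\quad$ There is a feasible $x_0$ such that $h(x_0)\in\operatorname{anc}g$ and $x_0\in\operatorname{anc}(f+\lambda h)$ for all $\lambda\in\operatorname{dom}g^*$.

$(A_2)\quad$ There is a feasible $x_0$ such that $h(x_0)\in\operatorname{anc}g$ and $x_0\in\operatorname{anc}f\cap\operatorname{anc}(\lambda h)$ for all $\lambda\in\operatorname{dom}g^*$.

By Proposition 2.3(c), $(A_2)$ implies $(A_1)$. As in [2], we use the proper convex perturbation functions
$$\Phi_1(x,y)=f(x)+g(h(x)-y),\qquad \Phi_2(x,y,z)=f(x+z)+g(h(x)-y).$$
For $\lambda\in C^*$, a change of variables gives
$$\begin{aligned}
\Phi_1^*(x^*,-\lambda)&=g^*(\lambda)+(f+\lambda h)^*(x^*),\\
\Phi_2^*(x^*,-\lambda,z^*)&=g^*(\lambda)+f^*(z^*)+(\lambda h)^*(x^*-z^*).
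\end{aligned}$$
Both conjugates equal $+\infty$ when $\lambda\notin C^*$. Therefore $(MR_i)$ is formula (1) for $\Phi_i$.

**Lemma 3.1:** *If $x_0$ is as in $(A_1)$, then $(x_0,0)\in\operatorname{anc}\Phi_1$.*

**Proof:** Since $g$ has an anchor, $\operatorname{dom}g^*\neq\emptyset$ and $\operatorname{cl}g=g^{**}$. This hull is $C$-increasing, because $\operatorname{dom}g^*\subseteq C^*$. The function
$$\Psi(x,y)=\sup_{\lambda\in\operatorname{dom}g^*}\{\operatorname{cl}(f+\lambda h)(x)-\langle\lambda,y\rangle-g^*(\lambda)\}$$
is a proper convex lower semicontinuous minorant of $\Phi_1$.

Fix $(x,y)\in\operatorname{dom}\Psi$ and put $x_t=(1-t)x_0+tx$ for $0\le t<1$. For each $\lambda\in\operatorname{dom}g^*$ we have $x\in\operatorname{dom}(\operatorname{cl}(f+\lambda h))$, and hence
$$(f+\lambda h)(x_t)=\operatorname{cl}(f+\lambda h)(x_t)<+\infty.$$
In particular $x_t\in\operatorname{dom}f\cap\operatorname{dom}h$. With $v_t=h(x_t)-ty$ we obtain
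$$\Psi(x_t,ty)=f(x_t)+(\operatorname{cl}g)(v_t).\tag{3}$$
The left-hand side is finite by convexity, so $v_t\in\operatorname{dom}(\operatorname{cl}g)$ for all $t\in[0,1)$.

We claim that $g(v_t)=(\operatorname{cl}g)(v_t)$. For $t=0$ this holds because $v_0=h(x_0)$ is an anchor of $g$. For $t>0$, choose $\tau\in(t,1)$ and set $s=t/\tau$. The $C$-convexity of $h$ gives $v_t\le_C(1-s)v_0+sv_\tau$, that is,
$$v_t=(1-s)v_0+s(v_\tau-c)\quad\text{for some }c\in C.$$
Since $\operatorname{cl}g$ is $C$-increasing, $v_\tau-c\in\operatorname{dom}(\operatorname{cl}g)$. As $v_t\in[v_0,v_\tau-c)$, the claim follows.

Now (3) reads $\Psi(x_t,ty)=\Phi_1(x_t,ty)$, and Lemma 2.2 applies. □

**Theorem 3.2:** *Let $i\in\{1,2\}$ and let $(f,g,h)$ be a triple satisfying $(A_i)$. Then*
$$(f+g\circ h)^*=\operatorname{cl}\eta_i,\qquad \operatorname{epi}(f+g\circ h)^*=\operatorname{cl}\mathcal R_i,$$
*and $(SD_i)$ is equivalent to $(RC_i)$. In particular, these conclusions hold for both values of $i$ whenever*
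$$h(\operatorname{anc}f\cap\operatorname{anc}h)\cap\operatorname{anc}g\ne\emptyset.\tag{4}$$

**Proof:** Under $(A_1)$, Lemma 3.1 and Theorem 2.4 give $(MR_1)$. Under $(A_2)$, Lemma 3.1 for the triple $(0,g,h)$ shows that $(x_0,0)$ is an anchor of $(x,y)\mapsto g(h(x)-y)$. Since $x_0\in\operatorname{anc}f$, Proposition 2.3(d) and (c) give $(x_0,0,0)\in\operatorname{anc}\Phi_2$, and Theorem 2.4 yields $(MR_2)$. The epigraph formula restates $(MR_i)$, and the equivalence follows from (2). Finally, (4) implies $(A_2)$. □

**Corollary 3.3:** *Let $x$ be feasible. If $(A_1)$ and $(RC_1)$ hold, then*
$$\partial F(x)=\bigcup_{\lambda\in\partial g(h(x))}\partial(f+\lambda h)(x).$$
*If $(A_2)$ and $(RC_2)$ hold, then*
$$\partial F(x)=\partial f(x)+\bigcup_{\lambda\in\partial g(h(x))}\partial(\lambda h)(x).$$

**Proof:** The inclusions "$\supseteq$" follow by adding subgradient inequalities. Let $x^*\in\partial F(x)$ and let $\lambda$ attain the infimum in $(SD_1)$. Then
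$$\big[g(h(x))+g^*(\lambda)-\langle\lambda,h(x)\rangle\big]+\big[(f+\lambda h)(x)+(f+\lambda h)^*(x^*)-\langle x^*,x\rangle\big]=0.$$
Both brackets are nonnegative, so both vanish, which gives the first formula. In the second case $(SD_2)$ gives three such brackets, for $g$, $f$ and $\lambda h$. □

*Remark 1:* Under the hypotheses of [2] all the sets of anchors equal the corresponding domains, and (4) is just feasibility. Theorem 3.2 therefore contains Theorems 3.1, 3.3, 3.5 and 3.7 of [2].

*Remark 2:* In Euclidean spaces, the equality $(MR_1)$ is proven in [4, Theorem 12(a)] for $f=0$ under the hypotheses of [2]. For $C$-increasing $g$, the relative interior condition of [4, Corollary 16] implies (4) by Proposition 2.3(b). Like the interiority conditions of [5], it is a regularity condition and gives exact formulae. In [13, Theorem 3.1], $(MR_1)$ is obtained for a proper convex lower semicontinuous perturbation function, a situation covered by Theorem 2.4. Section 5 contains an example to which none of these earlier results applies.

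## 4. Necessity of the anchor conditions

Anchors can be detected by testing the classical Moreau-Rockafellar formula on points and lines.

**Lemma 4.1:** *Let $\varphi$ be proper and convex, let $a\in\operatorname{dom}\varphi$, and let $\mathcal L$ consist of $\{a\}$ and all the lines through $a$. Each of the following conditions implies $a\in\operatorname{anc}\varphi$:*

*(a) $\operatorname{cl}(\varphi+\delta_L)=\operatorname{cl}\varphi$ on $L$, for every $L\in\mathcal L$;*

*(b) $(\varphi+\delta_L)^*=\operatorname{cl}(\varphi^*\Box\sigma_L)$, for every $L\in\mathcal L$.*

**Proof:** Assume (a). The choice $L=\{a\}$ gives $\varphi(a)=(\operatorname{cl}\varphi)(a)$. Let $x\in\operatorname{dom}(\operatorname{cl}\varphi)$, $x\ne a$, and let $L$ be the line through $a$ and $x$. By (a), $x$ lies in the closure of the interval $L\cap\operatorname{dom}\varphi$. Hence the open segment between $a$ and $x$ lies in the relative interior of this interval, where $\varphi|_L$ is continuous. On that segment, $\varphi=\operatorname{cl}(\varphi+\delta_L)=\operatorname{cl}\varphi$.

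Assume (b). For $L=\{a\}$ the left-hand side is finite, so $\varphi^*$ is not identically $+\infty$. Thus $\varphi$ has a continuous affine minorant. Taking conjugates in (b) now gives $\operatorname{cl}(\varphi+\delta_L)=\operatorname{cl}\varphi+\delta_L$, and (a) follows. □

For a linear mapping $A$ on $X$, we write $(h,A)$ for the function $x\mapsto(h(x),Ax)$ with domain $\operatorname{dom}h$.

**Theorem 4.2:** *(a) Let $h$ be proper and $C$-convex and let $x_0\in\operatorname{dom}h$. The following statements are equivalent. In (ii)–(iv), $f$ and $g$ range over all lower semicontinuous functions which form, with the indicated inner function, a triple for which $x_0$ is feasible.*

*(i) $x_0\in\operatorname{anc}h$.*

*(ii) $(MR_2)$ always holds for the inner function $h$.*

*(iii) $(MR_1)$ always holds for the inner function $(h,\operatorname{id}_X)$ and the cone $C\times\{0\}$.*

*If $X$ is normed, they are also equivalent to*

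*(iv) for every $\ell\in X^*$, $(MR_1)$ always holds for the inner function $(h,\ell)$ and the cone $C\times\mathbb R_+$.*

*(b) Let $f$ be proper and convex and $x_0\in\operatorname{dom}f$. Take $Y=X$, $C=\{0\}$ and $h=\operatorname{id}_X$. Then $x_0\in\operatorname{anc}f$ if and only if $(MR_1)$ holds for all proper convex lower semicontinuous $g$ finite at $x_0$.*

*(c) Let $g$ be proper, convex and $C$-increasing and $y_0\in\operatorname{dom}g$. Take $X=Y$ and $h=\operatorname{id}_Y$. Then $y_0\in\operatorname{anc}g$ if and only if $(MR_1)$ holds for all proper convex lower semicontinuous $f$ finite at $y_0$.*

*In (b) and (c) the formulae $(MR_1)$ and $(MR_2)$ coincide.*

**Proof:** Adding a continuous linear functional does not change the anchors of a function. The sufficiency of the anchor conditions therefore follows in all cases from Theorem 3.2 and Proposition 2.3(a).

In (b) and (c) one has $\eta_1=\eta_2=f^*\Box g^*$. Necessity follows from Lemma 4.1(b) by taking $\delta_L$ as the variable function.

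For (a), fix $\lambda\in C^*$, put $\varphi=\lambda h$, and let $L$ be $\{x_0\}$ or a line through $x_0$. In (ii) take $f=\delta_L$ and $g=\langle\lambda,\cdot\rangle$. In (iii) take $f=0$ and $g(y,u)=\langle\lambda,y\rangle+\delta_L(u)$. Either formula then reads $(\varphi+\delta_L)^*=\operatorname{cl}(\varphi^*\Box\sigma_L)$, and Lemma 4.1(b) gives (i).

Assume (iv). We verify the equality in Lemma 4.1(a), which is trivial if $\operatorname{dom}h\subseteq L$. Otherwise take $w\in\operatorname{dom}h\setminus L$, and choose $\ell\in X^*$ vanishing on $L-x_0$ with $\langle\ell,w-x_0\rangle>\operatorname{dist}(w,L)$. The set
$$K=\{u\in X:\operatorname{dist}(u,L)\le\langle\ell,u-x_0\rangle\}$$
is closed and convex, has $w$ as an interior point, and meets $\{u:\langle\ell,u-x_0\rangle\le0\}$ exactly in $L$. Take
$$f=\delta_K,\qquad g(y,s)=\langle\lambda,y\rangle+\delta_{(-\infty,\langle\ell,x_0\rangle]}(s).$$
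Then $F=\varphi+\delta_L$. Its domain is finite dimensional, so $\operatorname{cl}F$ is proper. Conjugating $(MR_1)$ gives
$$\operatorname{cl}(\varphi+\delta_L)=\sup_{\rho\ge0}\{(\varphi+\delta_K)^{**}+\rho\langle\ell,\cdot-x_0\rangle\}.$$
Consequently $\operatorname{cl}(\varphi+\delta_L)\le\operatorname{cl}(\varphi+\delta_K)$ on $L$.

Let $(u,r)\in\operatorname{cl}(\operatorname{epi}\varphi)$ with $u\in K$. For $0<t\le1$, the point $(1-t)(u,r)+t(w,\varphi(w))$ belongs to $\operatorname{cl}(\operatorname{epi}\varphi)\cap(\operatorname{int}K\times\mathbb R)$, hence to $\operatorname{cl}(\operatorname{epi}(\varphi+\delta_K))$. Letting $t\downarrow0$, we get $\operatorname{cl}(\varphi+\delta_K)\le\operatorname{cl}\varphi$ on $K$. Thus $\operatorname{cl}(\varphi+\delta_L)\le\operatorname{cl}\varphi$ on $L$, and the opposite inequality is obvious. □

We can now give the exact hypothesis on $h$ for Theorems 3.5 and 3.7 of [2].

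**Theorem 4.3:** *Let $h:X\to Y^\bullet$ be proper and $C$-convex, with domain $D$. The following statements are equivalent.*

*(i) $\operatorname{anc}h=D$.*

*(ii) The function $h$ satisfies*

$(H_1)\qquad [a,x)\subseteq D$ *for all $a\in D$ and $x\in\operatorname{cl}D$;*

$(H_2)\qquad \lambda h$ *is lower semicontinuous at each point of $D$, for every $\lambda\in C^*$.*

*(iii) $(MR_2)$ holds for every triple $(f,g,h)$ with $f$ and $g$ lower semicontinuous.*

*(iv) $(RC_2)$ implies $(SD_2)$ for every such triple.*

**Proof:** Since $\operatorname{dom}(\operatorname{cl}(\lambda h))\subseteq\operatorname{cl}D$, (ii) implies (i). Theorem 3.2 shows that (i) implies (iii), and (2) shows that (iii) implies (iv). Assume (iv).

Let $S$ be the closed segment joining $a\in D$ to $x\in\operatorname{cl}D$. Take $f=\delta_S$ and $g=0$ on $Y$. As $S\subseteq\operatorname{cl}D$, the cone $\operatorname{epi}\sigma_D$ is contained in the convex cone $\operatorname{epi}\sigma_S$. Hence
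$$\mathcal R_2=\operatorname{epi}\sigma_S+\operatorname{epi}\sigma_D=\operatorname{epi}\sigma_S$$
is closed. By $(SD_2)$, $\sigma_{S\cap D}=\sigma_S$. So the convex set $S\cap D$ is dense in $S$, which proves $(H_1)$.

Suppose that $(H_2)$ fails. Then $\operatorname{cl}(\lambda h)(a)<\alpha<(\lambda h)(a)$ for some $a\in D$, $\lambda\in C^*\setminus\{0\}$ and $\alpha\in\mathbb R$. Take $f=\delta_{\{a\}}$ and $g=\max\{\langle\lambda,\cdot\rangle,\alpha\}$. Then $\operatorname{dom}g^*=\{\theta\lambda:0\le\theta\le1\}$ and $g^*(\theta\lambda)=-(1-\theta)\alpha$. Since $(a,\alpha)\in\operatorname{cl}(\operatorname{epi}(\lambda h))$, we have
$$((\theta\lambda)h)^*(u^*)\ge\langle u^*,a\rangle-\theta\alpha\qquad\forall u^*\in X^*.$$
Every term in the infimum defining $\eta_2(x^*)$ is therefore at least $\langle x^*,a\rangle-\alpha$, with equality for $\theta=0$ and $z^*=x^*$. Thus $\mathcal R_2=\operatorname{epi}(\langle\cdot,a\rangle-\alpha)$ is closed. But $F^*=\langle\cdot,a\rangle-(\lambda h)(a)\neq\eta_2$, contradicting (iv). □

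## 5. Special cases

### 5.1. *Linear compositions and suprema*

Let $A:X\to Y$ be linear and continuous and take $C=\{0\}$. For proper convex $f$ and $g$ with $A(\operatorname{anc}f)\cap\operatorname{anc}g\ne\emptyset$, Theorem 3.2 gives
$$(f+g\circ A)^*=\operatorname{cl}\Big(\inf_{\lambda\in Y^*}\{f^*(\cdot-A^*\lambda)+g^*(\lambda)\}\Big).$$
Together with Theorem 4.2(b), this settles the case of the classical formula. A proper convex $f$ satisfies $(f+g)^*=\operatorname{cl}(f^*\Box g^*)$ for all proper convex lower semicontinuous $g$ whose domain meets $\operatorname{dom}f$ if and only if $\operatorname{anc}f=\operatorname{dom}f$.

Let $(h_j)$ be proper convex functions with a common anchor at which their supremum is finite. Proposition 2.3(e) gives $\operatorname{cl}(\sup_jh_j)=(\inf_jh_j^*)^*$. Conjugating, we find that $(\sup_jh_j)^*$ is the lower semicontinuous convex hull of $\inf_jh_j^*$. This is the formula obtained in [2, Section 5] for lower semicontinuous functions.

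### 5.2. *Inner functions with nonclosed domains*

Every $C$-convex function which has a nonempty open domain and is continuous on it satisfies $(H_1)$ and $(H_2)$.

**Example 5.1** Let $X=Y$ be the space of symmetric $2\times2$ matrices and $C$ the positive semidefinite cone. Let $h(P)=P^{-1}$ on the positive definite matrices. This function is $C$-convex, so both formulae hold for all triples $(f,g,h)$ with lower semicontinuous $f$ and $g$.

Take in particular $f=g=\delta_U$ with $U=\{P:P_{11}\le1\}$. For positive definite $P\in U$,
$$(P^{-1})_{11}=\big(P_{11}-P_{12}^2/P_{22}\big)^{-1}\ge1.$$
Hence the feasible set is $\{\operatorname{diag}(1,r):r>0\}$. It is not closed, so neither perturbation function is lower semicontinuous. Moreover, $h(\operatorname{dom}f)$ does not meet $\operatorname{ri}(\operatorname{dom}g)$. The results of [2, 4, 13] quoted in Section 3 do not apply.

**Example 5.2** Let $X=\ell^2$, $Y=\mathbb R^{\mathbb N}$ with the product topology, and $C=\mathbb R_+^{\mathbb N}$. Let $h(x)=(1/x_n)_n$ on $D=\{x:x_n>0\ \forall n\}$, a set with empty interior. Since $\operatorname{cl}D=\ell^2_+$, condition $(H_1)$ holds. The elements of $C^*$ have finite support, so $(H_2)$ holds too, and Theorem 4.3 applies. Yet no scalarization of $h$ is lower semicontinuous. Indeed, if $\lambda$ is supported in $\{1,\dots,N\}$, then $\operatorname{cl}(\lambda h)$ is finite at the sum of the first $N$ unit vectors, which lies outside $D$.

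## 6. Epi-closed inner functions

We call a triple *epi-closed* if $f$ and $g$ are lower semicontinuous and $h$ is $C$-epi-closed. This is the framework of [1]. In statements about all epi-closed triples, the space $X$ varies as well.

Several counterexamples use the convex lower semicontinuous function
$$\omega(s,t)=\sup_{r\in\mathbb R}(2rt-r^2s),\qquad (s,t)\in\mathbb R^2.$$
Its domain is $W=\{(s,t):s>0\}\cup\{(0,0)\}$, with $\omega(s,t)=t^2/s$ for $s>0$ and $\omega(0,0)=0$. For $y_0,d\in Y$ and $c\in C\setminus(-C)$ define
$$h(s,t)=y_0+sd+\omega(s,t)c\ \text{ on }W,\qquad h=\infty_Y\ \text{ elsewhere}.\tag{5}$$
This function is proper and $C$-convex. To see that it is $C$-epi-closed, let $(s_\alpha,t_\alpha,y_\alpha)\in\operatorname{epi}_Ch$ converge to $(s,t,y)$. Applying an element of $C^*$ which is positive at $c$ shows that $\omega(s_\alpha,t_\alpha)$ is eventually bounded. A subnet converges to some real $r\ge\omega(s,t)$. Then $y-y_0-sd-rc\in C$, so $h(s,t)\le_Cy$.

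### 6.1. *Finite dimensional dual cones*

In this subsection $\operatorname{span}C^*$ is finite dimensional. By the bipolar theorem, $Y_0=C\cap(-C)$ is the annihilator of $C^*$, so it has finite codimension. Every $C$-increasing function is constant on the cosets of $Y_0$. Passing to $Y/Y_0$ does not change $F$, $\eta_i$ or $\mathcal R_i$. As the quotient mapping is open, it also does not affect the epi-closedness of $h$, the lower semicontinuity of $g$ or the openness of $\operatorname{dom}g$. In the proofs we may therefore assume that $Y$ is Euclidean and $C$ is pointed, so that $\operatorname{ri}C^*=\operatorname{int}C^*$.

For Euclidean spaces the next lemma is due to Pennanen [10, Corollary 7.4]; see also the proof of [8, Proposition 27]. We need it for arbitrary $X$.

**Lemma 6.1:** *Let $\dim\operatorname{span}C^*<\infty$ and let $h$ be proper, $C$-convex and $C$-epi-closed. Then $\lambda h$ is lower semicontinuous for every $\lambda\in\operatorname{ri}C^*$.*

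**Proof:** Let $x_\alpha\to x$ with $(\lambda h)(x_\alpha)\le r\in\mathbb R$. If a subnet of $(h(x_\alpha))$ converges to some $y$, then $h(x)\le_Cy$ and $(\lambda h)(x)\le r$.

Otherwise $t_\alpha=1/\|h(x_\alpha)\|\to0$. Along a subnet, $t_\alpha h(x_\alpha)\to c$ with $\|c\|=1$ and $\langle\lambda,c\rangle\le0$. Fix $a\in\operatorname{dom}h$. The points $(1-t_\alpha)(a,h(a))+t_\alpha(x_\alpha,h(x_\alpha))$ eventually lie in $\operatorname{epi}_Ch$ and converge to $(a,h(a)+c)$. Thus $c\in C\setminus\{0\}$, which contradicts $\lambda\in\operatorname{int}C^*$. □

**Theorem 6.2:** *Let $\dim\operatorname{span}C^*<\infty$ and let $g$ be proper, convex, lower semicontinuous and $C$-increasing.*

*(a) $(MR_2)$ holds for all epi-closed triples with outer function $g$ if and only if*
$$\operatorname{dom}g^*\cap\operatorname{ri}C^*\ne\emptyset.\tag{6}$$

*(b) $(MR_1)$ holds for all epi-closed triples with outer function $g$ if and only if (6) holds or $\operatorname{dom}g$ is open.*

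**Proof:** Assume (6), denote the intersection by $\Lambda$ and take $e\in\Lambda$. For each $\lambda\in\operatorname{dom}g^*$ we have $[e,\lambda)\subseteq\Lambda$. By the convexity of $g^*$, the supremum defining $g^{**}=g$ may therefore be restricted to $\Lambda$. Hence
$$g(h(x)-y)=\sup_{\lambda\in\Lambda}\{(\lambda h)(x)-\langle\lambda,y\rangle-g^*(\lambda)\}.$$
By Lemma 6.1, $\Phi_2$ is lower semicontinuous. So (1) gives $(MR_2)$, and hence $(MR_1)$.

Suppose next that $\operatorname{dom}g$ is open, so that $g$ is continuous on it. Here the classical argument applies (cf. [5, 14]). For $x^*\in\operatorname{dom}F^*$, the convex function
$$p(y)=\inf_{x\in X}\{\Phi_1(x,y)-\langle x^*,x\rangle\}$$
is finite at $0$ and bounded above near $0$. It has a subgradient $-\lambda$ at $0$, and $\Phi_1^*(x^*,-\lambda)=-p(0)=F^*(x^*)$. Since $\eta_1\ge F^*$, it follows that $\eta_1=F^*$ everywhere.

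For necessity, suppose that (6) fails. Separating $\operatorname{dom}g^*\subseteq C^*$ from $\operatorname{int}C^*$, we obtain $c\in C\setminus\{0\}$ with $\langle\lambda,c\rangle=0$ for all $\lambda\in\operatorname{dom}g^*$. Then $g(y+rc)=g(y)$ for all $y\in Y$ and $r\in\mathbb R$. We use $X=\mathbb R^2$ and the function (5), with the following choices.

For (a), take any $y_0\in\operatorname{dom}g$, $d=0$ and $f=\delta_{\{0\}\times\mathbb R}$.

For (b), suppose also that $\operatorname{dom}g$ is not open, and take $y_0\in\operatorname{dom}g$ on its boundary. A supporting hyperplane at $y_0$ provides $d$ such that $y_0+sd\notin\operatorname{dom}g$ for all $s>0$. Take $f=0$.

In both cases $F=g(y_0)+\delta_{\{(0,0)\}}$, so $F^*$ is finite on $\mathbb R^2$. For $\lambda\in\operatorname{dom}g^*$, however, $(\lambda h)(1,t)$ is finite and independent of $t$. Hence $\operatorname{dom}(\lambda h)^*\subseteq\mathbb R\times\{0\}$. The same inclusion holds for $\operatorname{dom}f^*$, and therefore for $\operatorname{dom}(\operatorname{cl}\eta_2)$. So $(MR_2)$ fails. In the second case $\eta_1=\eta_2$, so $(MR_1)$ fails too. □

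In finite dimensions, the criterion of Theorem 4.3 becomes a property of the domain alone.

**Corollary 6.3:** *Let $X$ and $\operatorname{span}C^*$ be finite dimensional and let $h$ be proper, $C$-convex and $C$-epi-closed. Then $(H_2)$ holds, so the statements of Theorem 4.3 are equivalent to $(H_1)$.*

**Proof:** Let $\lambda\in C^*$ and $e\in\operatorname{ri}C^*$. By Lemma 6.1 the convex functions $eh$ and $(e+\lambda)h$ are lower semicontinuous, hence continuous on every closed segment in $D=\operatorname{dom}h$. The same continuity holds for their difference $\lambda h$. For $w\in\operatorname{ri}D$ and $x\in D$, [12, Theorem 7.5] gives
$$\operatorname{cl}(\lambda h)(x)=\lim_{t\uparrow1}(\lambda h)((1-t)w+tx)=(\lambda h)(x).\qquad\square$$

### 6.2. *Arbitrary cones*

**Theorem 6.4:** *Let $C$ be a nonempty closed convex cone in a separated locally convex space $Y$.*

*(a) The following statements are equivalent:*

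*(i) $(MR_1)$ holds for all epi-closed triples;*

*(ii) $(RC_1)$ implies $(SD_1)$ for all epi-closed triples;*

*(iii) $C$ is a half-space or a linear subspace of finite codimension.*

*(b) The following statements are equivalent:*

*(i) $(MR_2)$ holds for all epi-closed triples;*

*(ii) $(RC_2)$ implies $(SD_2)$ for all epi-closed triples;*

*(iii) $C$ is a linear subspace of finite codimension;*

*(iv) for every $X$, each proper $C$-convex $C$-epi-closed function $h:X\to Y^\bullet$ is star $C$-lower semicontinuous.*

**Proof:** If $C$ is a subspace of finite codimension, then $\operatorname{ri}C^*=C^*$ and Lemma 6.1 gives (b)(iv). By Theorem 3.2, (b)(iv) implies (b)(i) and (a)(i). If $C$ is a half-space, then $C^*$ is a ray. Either (6) holds, or $\operatorname{dom}g^*=\{0\}$ and $g$ is constant on $Y$. In both cases Theorem 6.2(b) gives (a)(i).

In both parts, (i) implies (ii) by (2). It remains to construct counterexamples to (ii) when (iii) fails.

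*Case 1: $C$ is a half-space.* This concerns only (b). Take $h$ as in (5) with $y_0=d=0$, and let $f=\delta_{\{0\}\times\mathbb R}$ and $g=0$. Then $\mathcal R_2=\mathbb R\times\{0\}\times\mathbb R_+$ is closed, whereas $F=\delta_{\{(0,0)\}}$ and $\operatorname{epi}F^*=\mathbb R^2\times\mathbb R_+$.

In the two remaining cases we take $f=0$, so that one example serves for both parts.

*Case 2: $\operatorname{span}C^*$ is finite dimensional, and $C$ is neither a subspace nor a half-space.* After the reduction of Section 6.1, $C\ne\{0\}$ is pointed and $\dim Y\ge2$. Since $Y\setminus\{0\}$ is connected, $C$ has a boundary point $c\ne0$. Choose $\nu\in C^*\setminus\{0\}$ with $\langle\nu,c\rangle=0$, and $d$ with $\langle\nu,d\rangle=1$.

Let $h$ be given by (5) with $y_0=0$, and let $g$ be the indicator function of $\{y:\langle\nu,y\rangle\le0\}$. Then $g^*=\delta_{\mathbb R_+\nu}$. For $\rho\ge0$ we have $((\rho\nu)h)(s,t)=\rho s+\delta_W(s,t)$, whose conjugate is $\delta_{(-\infty,\rho]\times\{0\}}$. Hence $\mathcal R_1=\mathbb R\times\{0\}\times\mathbb R_+$ is closed. Again $F=\delta_{\{(0,0)\}}$, so $\mathcal R_1\neq\operatorname{epi}F^*$.

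*Case 3: $\operatorname{span}C^*$ is infinite dimensional.* Choose a Hamel basis $(\lambda_i)_{i\in I}$ of $\operatorname{span}C^*$ contained in $C^*$, labelled so that $\{0,1,2,\dots\}\subseteq I$. Define $J:Y\to\mathbb R^I$ by $Jy=(\langle\lambda_i,y\rangle)_{i\in I}$.

Let $E$ be the space of eventually constant real sequences $\mu=(\mu_k)_{k\ge1}$, and write $\mu_\infty$ for the eventual value. Define the linear mapping $m:E\to\mathbb R^I$ by
$$m_n(\mu)=\sum_{k\ge1}k^n(\mu_k-\mu_\infty)\quad(n=1,2,\dots),$$
and $m_i=0$ for all other $i\in I$, including $i=0$. Let
$$X=\{(t,\mu,z)\in\mathbb R\times E\times\mathbb R^I:z+m(\mu)\in J(Y)\},$$
with the topology induced by the product $\mathbb R\times\mathbb R^{\mathbb N}\times\mathbb R^I$. Every element of $X^*$ is a finite linear combination of the coordinates $t$, $\mu_k$ and $z_i$. The linear independence of the $\lambda_i$ has the following consequence:

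$(\ast)\quad$ in an element of $X$ one can prescribe arbitrarily $t$, $\mu\in E$ and finitely many coordinates of $z$.

Choose a linear mapping $T:X\to Y$ with $JT(t,\mu,z)=z+m(\mu)$, and put
$$\begin{aligned}
K&=\{(t,\mu,z)\in X:z_0\ge0,\ \mu_k\ge\max\{0,t-kz_0\}\ \forall k\ge1\},\\
D&=\{(t,\mu,z)\in K:\mu_\infty=0\}.
\end{aligned}$$
Both sets are convex cones, and $K$ is closed. Let $h=T$ on $D$ and $h=\infty_Y$ elsewhere. Let $g$ be the indicator function of $\{y:\langle\lambda_0,y\rangle\le0\}$. Then $(0,g,h)$ is a triple, with $0$ feasible. We examine it in four steps.

*Step 1: $h$ is $C$-epi-closed.* Let $(x^\alpha,y^\alpha)\in\operatorname{epi}_Ch$ converge to $(x,y)$, where $x^\alpha=(t^\alpha,\mu^\alpha,z^\alpha)$ and $x=(t,\mu,z)\in K$. For $n\ge1$,
$$0\le m_n(\mu^\alpha)\le\langle\lambda_n,y^\alpha\rangle-z_n^\alpha,$$
so $b_n=\limsup_\alpha m_n(\mu^\alpha)$ is finite. In particular $\sum_{k\le N}k\mu_k\le b_1$ for all $N$. This forces $\mu_\infty=0$, that is, $x\in D$. Furthermore,
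$$0\le m_n(\mu^\alpha)-\sum_{k\le N}k^n\mu_k^\alpha\le\frac1N\,m_{n+1}(\mu^\alpha).$$
For $N$ beyond the support of $\mu$ we obtain $\limsup_\alpha|m_n(\mu^\alpha)-m_n(\mu)|\le b_{n+1}/N$. Letting $N\to\infty$ gives $m_n(\mu^\alpha)\to m_n(\mu)$.

It follows that $\langle\lambda,Tx^\alpha\rangle\to\langle\lambda,Tx\rangle$ for every basis element $\lambda=\lambda_i$, hence for every $\lambda\in C^*$. Thus $\langle\lambda,y-Tx\rangle\ge0$ for all $\lambda\in C^*$, and $y-Tx\in C$ by the bipolar theorem.

*Step 2: $D$ is dense in $K$.* Let $(t,\mu,z)\in K$, $\varepsilon>0$, $N\ge1$, and let $I_0\subseteq I\setminus\{0\}$ be finite. Keep $t$, the $\mu_k$ with $k\le N$ and the $z_i$ with $i\in I_0$. Replace $z_0$ by $z_0+\varepsilon$, and for $k>N$ replace $\mu_k$ by $\max\{0,t-k(z_0+\varepsilon)\}$. The new sequence has finite support. By $(\ast)$ there is a point of $X$ with these coordinates, and it belongs to $D$.

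*Step 3: $(RC_1)$ holds.* We have $g^*=\delta_{\mathbb R_+\lambda_0}$ and $((\rho\lambda_0)h)(x)=\rho z_0+\delta_D(x)$ for $\rho\geq0$. By Step 2, $\mathcal R_1=Q\times\mathbb R_+$, where
$$Q=\{x^*\in X^*:\exists\rho\ge0\text{ such that }\langle x^*,x\rangle\le\rho z_0\ \ \forall x=(t,\mu,z)\in K\}.$$
Let $K_0=\{(t,\mu,z)\in K:z_0=0\}$. We claim that $Q$ is the set of functionals which are nonpositive on $K_0$, and is therefore closed. One inclusion is obvious. Conversely, let
$$\langle x^*,x\rangle=\beta t+\sum_{k\le N}\gamma_k\mu_k+w_0z_0+\sum_{i\in I_0}w_iz_i,$$
with $I_0\subseteq I\setminus\{0\}$ finite, be nonpositive on $K_0$. Given $x=(t,\mu,z)\in K$, use $(\ast)$ to choose $x'=(t',\mu',z')\in X$ with
$$t'=t-Nz_0,\qquad z'_0=0,\qquad z_i'=z_i\ \ (i\in I_0),\qquad
\mu_k'=\begin{cases}\mu_k,&k\le N,\\ \max\{0,t'\},&k>N.\end{cases}$$
For $k\le N$ we have $\mu_k\ge t-kz_0\ge t'$, so $x'\in K_0$. Hence
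$$\langle x^*,x\rangle=\langle x^*,x'\rangle+(\beta N+w_0)z_0\le|\beta N+w_0|\,z_0,$$
and $x^*\in Q$.

*Step 4: $(SD_1)$ fails.* Let $x^*$ be the coordinate functional $t$. We have $F=\delta_{D\cap K_0}$. On $D\cap K_0$ one has $t\le\mu_k$ for all $k$, hence $t\le0$. So $F^*(x^*)=0$. On the other hand, the constant sequence $\mathbf 1$ satisfies $m(\mathbf 1)=0$, so $(1,\mathbf 1,0)\in K_0$ and $x^*\notin Q$. Thus $(x^*,0)\in\operatorname{epi}F^*\setminus\mathcal R_1$. □

## 7. Discussion and an open problem

For an epi-closed triple, consider the set
$$\mathcal M=\{0\}\times\operatorname{epi}g^*+\bigcup_{\lambda\in C^*}\{(x^*,-\lambda,r):(x^*,r)\in\operatorname{epi}(f+\lambda h)^*\}$$
and the condition

$(RC_1')\qquad \mathcal M$ and $\operatorname{cl}\mathcal M$ have the same intersection with $X^*\times\{0\}\times\mathbb R$.

It was shown in [1] that, for epi-closed triples, $(RC_1')$ is equivalent to $(SD_1)$. The conjecture in [2, Section 6] asserts that there is an epi-closed triple, with $h$ not star $C$-lower semicontinuous, which fulfills $(RC_1)$ but not $(RC_1')$. By Theorem 3.2, the requirement that $h$ is not star $C$-lower semicontinuous follows from the others. Theorem 6.4(a) therefore gives the following answer.

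**Corollary 7.1:** *The conjecture of [2] is true. For given $Y$ and $C$, a triple with the conjectured properties exists on some separated locally convex space $X$ if and only if $C$ is neither a half-space nor a linear subspace of finite codimension.*

The simplest instance can be checked without using [1].

**Example 7.2** Let $X=Y=\mathbb R^2$, $C=\mathbb R_+^2$, $f=0$, $g=\delta_{\mathbb R\times(-\infty,0]}$ and $h(s,t)=(\omega(s,t),s)$ on $W$. By Case 2 above, $\mathcal R_1=\mathbb R\times\{0\}\times\mathbb R_+$, so $(RC_1)$ holds.

For $\varepsilon>0$ and $\lambda=(\varepsilon,1/(4\varepsilon))$ we have $(\lambda h)(s,t)\ge t$, so $((0,1),0)\in\operatorname{epi}(\lambda h)^*$. Since $g^*(0,1/(4\varepsilon))=0$, it follows that $((0,1),(-\varepsilon,0),0)\in\mathcal M$. The limit $((0,1),(0,0),0)$ is not in $\mathcal M$, because $((0,1),0)\notin\mathcal R_1$. Hence $(RC_1')$ fails.

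Among finite dimensional examples both dimensions are minimal. Corollary 7.1 excludes $\dim Y\le1$. Corollary 6.3 excludes $\dim X\le1$, since every interval satisfies $(H_1)$.

We end with a limitation of our results. Theorem 4.3 describes exactly the inner functions for which the separated formula always holds. For the coupled formula, Theorem 4.2 gives the same class only after a linear component is appended to $h$, and this cannot be avoided. Indeed, for $C=\mathbb R_+$ the function $h=\omega$ violates $(H_1)$, although by Theorem 6.4(a) it satisfies $(MR_1)$ in every triple with lower semicontinuous $f$ and $g$.

**Problem.** Describe intrinsically the proper $C$-convex functions $h$ for which $(MR_1)$ holds in every triple $(f,g,h)$ with $f$ and $g$ lower semicontinuous.
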